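\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pair}{\mathscr{P}}
\newcommand{\VX}{\mathcal{X}}
\newcommand{\VY}{\mathcal{Y}}
\newcommand{\VZ}{\mathcal{Z}}

\begin{document}

\begin{center}{\Large A short proof of Fullwood's characterization\\[2pt] of mutual information}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Fullwood showed that a non-negative map on pairs of finite random variables which satisfies six axioms is a multiple of mutual information. We give a short proof from first principles, valid for all real-valued maps satisfying the same axioms. Two Markov triangles and strong additivity reduce the problem to one continuous function on the unit interval. That function is then determined by tossing a biased coin twice and looking at a maximum. Faddeev's characterization of entropy, on which the original proof rests, is not used.
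\end{abstract}

\tableofcontents

\section{Introduction}

The theorems of Shannon \cite{Shannon} and Faddeev \cite{Faddeev} single out entropy by its behavior when outcomes are grouped. They have served as the model for many later characterizations, including those of information loss by Baez, Fritz and Leinster \cite{BFL} and of conditional entropy by Fullwood and Parzygnat \cite{FP}. General accounts are given in \cite{Csiszar, Leinster}.

The corresponding theorem for mutual information is due to Fullwood \cite[Theorem~6.9]{Fullwood}. His proof, the only one we know of, combines a series of lemmas with two outside results: Faddeev's theorem for uniqueness, and a theorem of \cite{FP} for the converse. Faddeev's theorem carries the analytic difficulty. Its usual proof passes through uniform distributions, a limit theorem of Mercer's type, a characterization of the logarithm among additive arithmetic functions, and rational approximation (see \cite{Sobieszek}). Another proof turns a functional equation into a differential equation \cite{Tverberg}. Our aim is a proof of Fullwood's theorem which needs none of this.

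The statement is Theorem~\ref{main}: a real-valued map $F$ on pairs of finite random variables is a multiple of mutual information exactly when it satisfies the following axioms, whose terms are recalled in Sections~\ref{sec:mi}--\ref{sec:triangles}.

\begin{enumerate}
\item\label{A1} \underline{\textbf{Continuity}}: $F(X_n,Y_n)\to F(X,Y)$ whenever $(X_n,Y_n)\to(X,Y)$.
\item\label{A2} \underline{\textbf{Strong Additivity}}: For $X$ with mass function $p$ on $\VX$, and pairs $(Y^x,Z^x)_{x\in\VX}$ on a common probability space,
\[
F\Big(\bigoplus_{x}p(x)Y^x,\ \bigoplus_{x}p(x)Z^x\Big)=F(X,X)+\sum_{x}p(x)F(Y^x,Z^x).
\]
\item\label{A3} \underline{\textbf{Symmetry}}: $F(X,Y)=F(Y,X)$.
\item\label{A4} \underline{\textbf{Invariance Under Pullbacks}}: $F(X\circ\pi,Y\circ\pi)=F(X,Y)$ whenever $\pi$ is a measure-preserving map into the domain of $X$ and $Y$.
\item\label{A5} \underline{\textbf{Weak Functoriality}}: Each Markov triangle $(X,Y,Z)$ satisfies
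\[
F(X,Z)=F(X,Y)+F(Y,Z)-F(Y,Y).
\]
\item\label{A6} \underline{\textbf{Vacuity}}: $F(X,C)=0$ whenever $C$ is constant.
\end{enumerate}

The uniqueness proof, which is all in Section~\ref{sec:main}, runs as follows. After subtracting a multiple of mutual information, we may assume $F(B,B)=0$ for a fair coin $B$. Two Markov triangles express $F$ through its diagonal values $F(X,X)$, and strong additivity expresses these through the diagonal value $e(t)$ of a coin of bias $t$. Grouping the outcomes of two tosses of that coin in two ways gives
\[
2e(t)=e(s)+s\,e(t^2/s),\qquad s=t^2+(1-t)^2.
\]
For $0<t<1$ the weights on the right add up to less than $2$. Hence $|e|$, which vanishes at $0$ and $1$, cannot have a positive maximum, and so $F=0$.

Several ingredients are borrowed. The triangle through the product of two random variables is Fullwood's. The triangle ending in a constant occurs for bijections in \cite[Lemma~6.11]{Fullwood}, and is a form of the passage to a one-point space in \cite{BFL}. Applying it to arbitrary functions replaces Lemmas~6.11, 6.17 and 6.20 of \cite{Fullwood}, the last of which is the central step there, by a one-line computation. The grouping of two tosses is von Neumann's method of simulating a fair coin \cite{vN}. The resulting functional equation, and the idea of recognizing entropy by it, come from Peres's analysis of the iterated method \cite{Peres}; Pae \cite{Pae} derives it and related equations by grouping outcomes. Our contribution is to combine these ideas so that the only analysis required is that a continuous function on $[0,1]$ attains its maximum.

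\section{Mutual Information}\label{sec:mi}

Our definitions are those of \cite{Fullwood}. As we recall them, we check that mutual information satisfies the axioms.

\begin{definition}
A \define{finite random variable} is a measurable map $X$ from a probability space onto a finite set $\VX$, its \define{alphabet}. Letters of probability zero are allowed. All our random variables are finite, and the members of a pair or triple share a domain. The \define{canonical product} $\Pair(X,Y)$ is the map $\omega\mapsto(X(\omega),Y(\omega))$, with its image as alphabet.
\end{definition}

We write $P(x)$, $P(x,y)$, \dots\ for the probabilities of the events $\{X=x\}$, $\{X=x,\,Y=y\}$, \dots. We put $P(y|x)=P(x,y)/P(x)$, with $P(y|x)=0$ if $P(x)=0$.

\begin{definition}
The \define{entropy} of $X$ is $H(X)=-\sum_xP(x)\log_2P(x)$, where $0\log_20=0$. With $H(X,Y)=H(\Pair(X,Y))$, the \define{mutual information} is
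\[
\I(X,Y)=H(X)+H(Y)-H(X,Y).
\]
\end{definition}

It is immediate that $\I(X,X)=H(X)$, and that $\I$ satisfies axioms \ref{A3}, \ref{A4} and~\ref{A6}.

\section{Convexity}

\begin{definition}
Take a distribution $p$ on a finite set $\VX$ and random variables $(Y^x)_{x\in\VX}$ on a space $(\Omega,\mu)$. Their \define{convex sum} $\bigoplus_xp(x)Y^x$ is the random variable $(x,\omega)\mapsto(x,Y^x(\omega))$ on $(\VX\times\Omega,\,p\times\mu)$. Its alphabet is the disjoint union of the alphabets of the $Y^x$. The letter $(x,y)$ has probability $p(x)q^x(y)$, where $q^x$ is the mass function of $Y^x$.
\end{definition}

\begin{proposition}\label{additive}
$\I$ satisfies axiom~\ref{A2}.
\end{proposition}

\begin{proof}
If $X$ has mass function $p$, expanding the logarithm of $p(x)q^x(y)$ gives
\[
H\Big(\bigoplus_xp(x)Y^x\Big)=H(X)+\sum_xp(x)H(Y^x).
\]
Add the same identity for the $Z^x$, and subtract the one for the $\Pair(Y^x,Z^x)$, whose left side is the joint entropy of the two convex sums.
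\end{proof}

\section{Continuity}

\begin{definition}
For pairs on a common probability space, \define{weak convergence} $(X_n,Y_n)\to(X,Y)$ means that $\Pair(X_n,Y_n)$ eventually has the same alphabet as $\Pair(X,Y)$, and that its mass function tends pointwise to that of $\Pair(X,Y)$.
\end{definition}

\begin{proposition}\label{continuous}
$\I$ satisfies axiom~\ref{A1}.
\end{proposition}

\begin{proof}
The marginal probabilities converge along with the joint ones, and $t\log_2t$ is continuous on $[0,1]$.
\end{proof}

\section{Markov Triangles}\label{sec:triangles}

\begin{definition}
A triple $(X,Y,Z)$ with alphabets $\VX,\VY,\VZ$ is a \define{Markov triangle} if some function $h:\VZ\times\VX\to\VY$ satisfies
\begin{equation}\label{mediator}
P(z|x)=P(z|y)P(y|x)\qquad\text{whenever } y=h(z,x).
\end{equation}
\end{definition}

The next fact is deduced in \cite{Fullwood} from \cite{FP}. Here is a direct check.

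\begin{proposition}\label{functorial}
$\I$ satisfies axiom~\ref{A5}.
\end{proposition}

\begin{proof}
Given a Markov triangle, put $m(x,y,z)=P(x,y)P(y,z)/P(y)$, read as $0$ if $P(y)=0$. This is a probability distribution with marginals $P(x,y)$ and $P(y,z)$, so its entropy is $H(X,Y)+H(Y,Z)-H(Y)$. By \eqref{mediator}, $m(x,h(z,x),z)=P(x,z)$. These values already sum to $1$, so all other values of $m$ vanish. Therefore
\[
H(X,Z)=H(X,Y)+H(Y,Z)-H(Y).
\]
Subtracting both sides from $H(X)+H(Z)$ gives the axiom.
\end{proof}

\section{Characterization Theorem}\label{sec:main}

Fix a fair coin $B$, that is, a random variable with two letters of probability $1/2$.

\begin{theorem}[Fullwood's Characterization]\label{main}
Mutual information satisfies axioms \ref{A1}--\ref{A6}. Every real-valued map $F$ on pairs of finite random variables which satisfies these axioms equals $c\,\I$, where $c=F(B,B)$. In particular, if $F$ is non-negative then $c\geq0$.
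\end{theorem}

In the three lemmas below, $F$ is any real-valued map satisfying axioms \ref{A1}--\ref{A6}. We say that $X$ \define{determines} $Y$ if $Y=f\circ X$ almost surely for some function $f$. The first lemma recovers $F$ from its diagonal.

\begin{lemma}\label{diagonal}
Let $(X,Y)$ be a pair, and put $W=\Pair(X,Y)$.
\begin{enumerate}[i.]
\item If $X$ determines $Y$, then $F(X,Y)=F(Y,Y)$.
\item In all cases, $F(X,Y)=F(X,X)+F(Y,Y)-F(W,W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A triple is a Markov triangle if its middle term determines the last and is determined by the two ends together. Indeed, if $Z=g(Y)$ and $Y=h(Z,X)$ almost surely, then for $y=h(z,x)$ we have
\[
P(x,z)=P(x,y,z)=P(z|y)P(x,y).
\]
Division by $P(x)$ gives \eqref{mediator}, and if $P(x)=0$ both sides of \eqref{mediator} vanish.

For (i), this applies to $(X,Y,C)$ with $C$ constant. Weak functoriality and vacuity give $0=F(X,Y)+0-F(Y,Y)$.

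For (ii), it applies to $(X,W,Y)$, so $F(X,Y)=F(X,W)+F(W,Y)-F(W,W)$. Since $W$ determines both $X$ and $Y$, symmetry and (i) finish the proof.
\end{proof}

The second lemma restates the axioms on the diagonal in terms of probability vectors.

\begin{lemma}\label{vectors}
If the letters of $X$, listed in any order, have probabilities $p=(p_1,\dots,p_n)$, then $F(X,X)$ depends only on $p$. Denote it by $E(p)$, so that $E$ is symmetric, and put $e(t)=E(t,1-t)$. Then $e$ is continuous on $[0,1]$, we have $E(1)=e(0)=e(1)=0$, and
\begin{equation}\label{grouping}
E\big(tq,\,(1-t)r\big)=e(t)+tE(q)+(1-t)E(r)
\end{equation}
for all $t\in[0,1]$ and all probability vectors $q$ and $r$.
\end{lemma}

\begin{proof}
Let $N$ be the position of the value of $X$ in the list. Then $X$ and $N$ determine each other, so Lemma~\ref{diagonal}(i) and symmetry give $F(X,X)=F(N,N)$. Moreover $N$ is a measure-preserving map to the space $(\{1,\dots,n\},p)$. By pullback invariance, $F(N,N)$ is the value $F(\mathrm{id},\mathrm{id})$ on that space, which depends only on $p$.

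Every probability vector is realized by a random variable on $[0,1]$ with Lebesgue measure, using single points for the zero entries. For such variables, axiom~\ref{A1} gives the continuity of $e$, and axiom~\ref{A2} with two summands and $Z^x=Y^x$ gives \eqref{grouping}. Finally, an almost surely constant $X$ is determined by a constant $C$, so $F(X,X)=F(C,X)=F(X,C)=0$.
\end{proof}

The third lemma takes the place of Faddeev's theorem.

\begin{lemma}\label{coin}
If $F(B,B)=0$, then $F=0$.
\end{lemma}

\begin{proof}
The hypothesis says that $e(1/2)=0$. Let $0<t<1$, and put $u=1-t$ and $s=t^2+u^2$, so that $0<s<1$. Group the outcomes of two tosses of a coin of bias $t$, first by the result of the first toss and then by whether the tosses agree. By \eqref{grouping},
\begin{align*}
E(t^2,tu,\ ut,u^2)&=e(t)+t\,e(t)+u\,e(t),\\
E(t^2,u^2,\ tu,ut)&=e(s)+s\,e(t^2/s)+(1-s)\,e(1/2).
\end{align*}
The left sides are equal, so
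\[
2e(t)=e(s)+s\,e(t^2/s).
\]
Let $M$ be the maximum of $|e|$ on $[0,1]$. If $M>0$, it is attained at some $t$ with $0<t<1$, and at this $t$ we get $2M\leq M+sM<2M$, which is absurd. Thus $e=0$.

A probability vector of length $n\geq2$ has the form $(t,(1-t)r)$ for a probability vector $r$ of length $n-1$. Hence \eqref{grouping} with $q=(1)$ gives $E=0$ by induction on $n$. So $F$ vanishes on the diagonal, and $F=0$ by Lemma~\ref{diagonal}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
That $\I$ satisfies the axioms was shown in Section~\ref{sec:mi} and Propositions~\ref{additive}, \ref{continuous} and~\ref{functorial}. Now let $F$ satisfy them, and put $c=F(B,B)$. Each axiom is preserved under linear combinations, so $F-c\,\I$ satisfies all six. It vanishes at $(B,B)$ because $\I(B,B)=1$, and so it is zero by Lemma~\ref{coin}.
\end{proof}

\end{document}
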